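# Sharp Limits on Newton Matching in Scaled Three-Term Projection Methods for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaled three-term conjugate gradient (STCG) method of Sabi'u, Aremu, Althobaiti and Shah is derived by matching a descent direction to the Newton direction, after which the denominator of the resulting parameter is replaced. We determine how much of the match can be kept. Let $\theta$ be the sine of the angle between the residual and the shifted secant vector. We retain the scaling, descent identity, line search and projection step of STCG, and allow any direction that removes at least the fraction $\theta^\rho$ of the secant defect. On solvable Lipschitz monotone equations in two or more variables, a globally convergent deterministic method of this kind exists if and only if $\rho\ge1$. Necessity holds already for unconstrained gradient systems with condition number arbitrarily close to one. For strongly monotone affine systems on polyhedra in the plane, the exact condition is $\rho>1/2$. For $\rho\le1/2$, one positive definite linear system on the nonnegative orthant defeats all these methods from an open set of starting points. For unconstrained monotone affine systems, the full match can be kept. Among continuous spectral scalings, only the short Barzilai–Borwein scaling permits the full match on all problems.

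**Keywords:** monotone equations; three-term CG method; hyperplane projection; secant condition; nonconvergence

**MSC:** 65H10; 90C30

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbf R^n$ is closed and convex, and $F:\mathbf R^n\to\mathbf R^n$ is monotone and Lipschitz continuous:

$$(F(x)-F(z))^T(x-z)\ge0,\qquad \|F(x)-F(z)\|\le L\|x-z\|. \tag{2}$$

Throughout, (1) is assumed to have a solution $x^*$. Large systems of this type are often solved by the hyperplane projection technique of Solodov and Svaiter [1], combined with spectral [2] or conjugate gradient (CG) [3] directions. The usual convergence proof requires descent directions that are bounded; see the framework [4] and the recent methods [5].

Sabi'u, Aremu, Althobaiti and Shah [6] start from the three-term direction of Narushima, Yabe and Ford [7], which contains a free vector $p_k$. Following Birgin and Martínez [8], they scale it by the long Barzilai–Borwein quotient [9] and equate it with the Newton direction. The parameter so obtained has a denominator that may vanish. They replace that denominator and prove convergence of the resulting STCG method, taking $p_k=F(x_{k+1})$ in the proof. The replacement destroys the Newton match. This raises the question of whether a better $p_k$, or a milder replacement, could preserve it.

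We answer this question for all directions with the descent identity of STCG, whether or not they have three terms. Suppose the direction must remove at least the fraction $\theta^\rho$ of the secant defect, as defined in Section 2. Thus $\rho=0$ asks for the full match. With the scaling and line search of STCG, Theorems 1–3 give the following classification.

| Class of solvable problems | A deterministic method convergent on the whole class exists |
|---|---|
| Monotone affine $F$, $\Omega=\mathbf R^n$ | for every $\rho\ge0$ |
| Strongly monotone affine $F$, polyhedral $\Omega\subseteq\mathbf R^2$ | if and only if $\rho>1/2$ |
| All problems (1)–(2), $n\ge2$ | if and only if $\rho\ge1$ |

With bounded $p_k$, STCG removes a fraction that is $O(\theta)$. The last row shows that this order cannot be improved. All our counterexamples have symmetric Jacobians, which is the case in which the Newton match is best justified.

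The closest earlier constructions are those of Andrei [10], who imposes descent and conjugacy simultaneously in unconstrained optimization, and of Sabi'u and Shah [11], who combine a three-term direction with a modified Dai–Liao condition for monotone equations. Counterexamples for CG methods go back to Powell [12]. A recent one for the DFP method [13] adds cutoff corrections to a quadratic, a standard device that we also use. We know of no earlier result that determines how much of a secant condition a projection method can enforce.

Section 2 defines the class of methods. Section 3 proves the convergence results. Section 4 proves the lower bounds and applies them to the parameter of [6]. Section 5 concludes.

## 2. The Scaled Three-Term Methods

Fix $\sigma>0$ and write

$$F_k=F(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=F_{k+1}-F_k+\sigma s_k .$$

A *spectral scaling* is given by a continuous function $\psi:(0,1]\to(0,\infty)$ through

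$$\gamma_{k+1}=\psi(\omega_k)\frac{\|s_k\|}{\|y_k\|},\qquad \omega_k=\frac{s_k^Ty_k}{\|s_k\|\|y_k\|}. \tag{3}$$

The choice $\psi(\omega)=1/\omega$ is the *long* scaling $s_k^Ts_k/s_k^Ty_k$ used in [6]. The choice $\psi(\omega)=\omega$ is the *short* scaling $s_k^Ty_k/y_k^Ty_k$. We consider directions

$$d_{k+1}=-\gamma_{k+1}F_{k+1}+w_k,\qquad F_{k+1}^Tw_k=0. \tag{4}$$

These are exactly the directions with $F_{k+1}^Td_{k+1}=-\gamma_{k+1}\|F_{k+1}\|^2$.

The strategy of [8] replaces the Newton equation by Perry's condition [14], $y_k^Td_{k+1}=-s_k^TF_{k+1}$. For (4), this reads

$$y_k^Tw_k=\Delta_k,\qquad \Delta_k=(\gamma_{k+1}y_k-s_k)^TF_{k+1}. \tag{5}$$

We call $\Delta_k$ the *secant defect*. In [6],

$$w_k=\beta_k\Big(s_k-\frac{F_{k+1}^Ts_k}{F_{k+1}^Tp_k}\,p_k\Big), \tag{6}$$

and (5) gives the parameter

$$\beta_k=\frac{\Delta_k\,F_{k+1}^Tp_k}{D_k},\qquad D_k=(y_k^Ts_k)(F_{k+1}^Tp_k)-(y_k^Tp_k)(F_{k+1}^Ts_k). \tag{7}$$

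This is Equation (10) of [6]. STCG uses $y_k^Ts_k$ in place of $D_k$.

Let $\tilde y_k$ be the component of $y_k$ orthogonal to $F_{k+1}$, and put $\theta_k=\|\tilde y_k\|/\|y_k\|$. STCG satisfies $y_k^Tw_k=\Delta_kD_k/y_k^Ts_k$, and

$$|D_k|\le2\theta_k\|y_k\|\|s_k\|\|F_{k+1}\|\|p_k\|.$$

By Lemma 1 below, it therefore removes a fraction $O(\theta_k)$ of the defect when $p_k$ is bounded.

**Definition 1.** *Let $\varphi:(0,1]\to[0,1]$. A method is $\varphi$-matching if its directions satisfy (4) and*

$$|y_k^Tw_k|\ge\varphi(\theta_k)|\Delta_k|\qquad\text{whenever }\theta_k>0. \tag{8}$$

*It is deterministic if each direction is determined by the points evaluated so far and the values of $F$ at them.*

Nothing beyond (4) is required when $\theta_k=0$. Since $y_k^Tw_k=\tilde y_k^Tw_k$, condition (8) implies

$$\|w_k\|\ge\frac{\varphi(\theta_k)|\Delta_k|}{\theta_k\|y_k\|}. \tag{9}$$

Equality holds for the *least-norm choice*

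$$w_k=\varphi(\theta_k)\Delta_k\frac{\tilde y_k}{\|\tilde y_k\|^2}\quad(\theta_k>0),\qquad w_k=0\quad(\theta_k=0). \tag{10}$$

When $F_{k+1}^Ts_k\ne0$, this has the form (6) with $p_k=s_k+\tilde y_k$.

Let $T_\Omega$ denote the Euclidean projection onto $\Omega$.

**Algorithm 1** Scaled projection method

**Step 0** Fix $\zeta,\tau,\sigma>0$, $\lambda\in(0,1)$ and $x_0\in\Omega$. Put $k=0$, $\gamma_0=1$ and $d_0=-F_0$.

**Step 1** Stop if $F_k=0$.

**Step 2** If $k\ge1$, choose $d_k$ according to (3) and (4).

**Step 3** Try $m=x_k+\alpha d_k$ for $\alpha=\zeta,\zeta\lambda,\zeta\lambda^2,\dots$. Stop if $m$ solves (1). Accept as $(\alpha_k,m_k)$ the first trial with $F(m)\neq0$ and

$$-F(m)^Td_k\ge\tau\alpha\|F(m)\|\|d_k\|^2. \tag{11}$$

**Step 4** Put $q_k=F(m_k)^T(x_k-m_k)/\|F(m_k)\|^2$ and $x_{k+1}=T_\Omega[x_k-q_kF(m_k)]$.

**Step 5** Increase $k$ by one and return to Step 1.

This is the algorithm of [6] with zero tolerance and a general direction. We reject zeros of $F$ outside $\Omega$, so that $q_k$ is always defined. A run *converges* if it stops or its iterates tend to a solution of (1). Every result below holds for all values of $\zeta,\tau,\sigma,\lambda$, except for the example in Section 4.3.

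## 3. Analysis of the Global Convergence

Write $f_k=F(m_k)$, $\delta_k=\|x_k-m_k\|$ and $h_k=q_k\|f_k\|$. The letters $c,C$ denote positive constants that may change from line to line. The first two lemmas are standard; compare [1,3,4].

**Lemma 1.** *Algorithm 1 is well defined, the $\gamma_k$ lie in a compact subset of $(0,\infty)$, and*

$$\tau\delta_k^2\le h_k\le\delta_k\le1/\tau,\qquad 0<\|s_k\|\le h_k, \tag{12}$$

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-h_k^2-2q_kf_k^T(m_k-x^*), \tag{13}$$

$$\delta_k\|d_k\|\ge c\|F_k\|^2. \tag{14}$$

*Here $c$ depends only on the parameters, $\psi$, $L$ and an upper bound for $\|F_k\|$. Moreover, $\sigma\|s_k\|^2\le s_k^Ty_k$ and $\|y_k\|\le(L+\sigma)\|s_k\|$.*

**Proof.** As $\alpha\to0$, the left side of (11) tends to $\gamma_k\|F_k\|^2>0$ and the right side tends to zero. Hence Step 3 is finite. The first chain in (12) follows from (11) and the Cauchy–Schwarz inequality. Nonexpansiveness of $T_\Omega$ gives $\|s_k\|\le h_k$ and, after expanding the square, (13). Since $f_k^T(m_k-x^*)\ge0$, inequality (13) also gives $s_k\ne0$.

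The bounds on $y_k$ follow from (2). They place $\omega_k$ in $[\sigma/(L+\sigma),1]$, and so bound $\gamma_{k+1}$ above and below.

If $\alpha_k=\zeta$, then $\delta_k\|d_k\|=\zeta\|d_k\|^2\ge\zeta\gamma_k^2\|F_k\|^2$. Otherwise $m'=x_k+\lambda^{-1}\alpha_kd_k$ was rejected, and

$$\gamma_k\|F_k\|^2\le-F(m')^Td_k+L\lambda^{-1}\alpha_k\|d_k\|^2\le\lambda^{-1}\big(\tau\|F(m')\|+L\big)\delta_k\|d_k\|.$$

Since $\|F(m')\|\le\|F_k\|+L/(\tau\lambda)$, this proves (14). □

**Lemma 2.** *In a run that does not converge,*

$$\inf_k\|F_k\|>0,\qquad\delta_k\to0,\qquad h_k\ge c/\|d_k\|^2,\qquad\|w_k\|\to\infty .$$

**Proof.** By (13), the iterates are bounded and $h_k\to0$. Hence $\delta_k\to0$. If $\inf\|F_k\|=0$, some cluster point solves (1), and (13) applied to that point gives convergence. The remaining claims follow from (12) and (14). □

The next lemma does not depend on the form of the line search.

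**Lemma 3.** *Let $F$ be strongly monotone with modulus $\mu$. If $\alpha>0$ and $F(x_k+\alpha d_k)^Td_k\le0$, then*

$$\alpha\le\frac{\gamma_k\|F_k\|^2}{\mu\|d_k\|^2}.$$

*Moreover, $h_k\le\alpha_k\gamma_k\|F_k\|^2/\|f_k\|$.*

**Proof.** Both claims follow from $-F(x_k+\alpha d_k)^Td_k\le\gamma_k\|F_k\|^2-\mu\alpha\|d_k\|^2$. □

**Theorem 1.** *Algorithm 1 with the least-norm choice (10) converges from every starting point in each of the following cases:*

(i) *$\varphi(\theta)=O(\theta)$ as $\theta\to0$;*

(ii) *the scaling is short;*

(iii) *the scaling is long, $F$ is affine, and $\Omega=\mathbf R^n$;*

(iv) *the scaling is long, $n=2$, $F$ is affine and strongly monotone, $\Omega$ is polyhedral, and $\varphi(\theta)=o(\sqrt\theta)$ as $\theta\to0$.*

Cases (i) and (ii) reduce to the usual boundedness argument. For (ii), note that the three-term Hestenes–Stiefel direction of [15], multiplied by the short scaling, also satisfies (4) and (5). Cases (iii) and (iv) need a different argument, because no bound on the directions is available in advance.

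**Proof.** Suppose that a run does not converge. By Lemma 1, $|\Delta_k|\le C\|s_k\|$, so

$$\|w_k\|\le C\varphi(\theta_k)/\theta_k\qquad(\theta_k>0). \tag{15}$$

In case (i), this contradicts Lemma 2. In case (ii), the vector $\gamma_{k+1}y_k-s_k$ is orthogonal to $y_k$ and has norm at most $\|s_k\|$. Hence $|\Delta_k|\le\theta_k\|s_k\|\|F_{k+1}\|$, and $w_k$ is again bounded.

In the other cases, $F(x)=A(x-x^*)$ and $y_k=(A+\sigma I)s_k$. Lemma 2 and (15) give $\theta_k\to0$.

*An estimate near eigenspaces.* Let $E$ be an eigenspace of $A$ with real eigenvalue $\nu$. Let $Q$ be the orthogonal projector onto $E^\perp$, so that $QA=QAQ$. Put $\varepsilon_k=\|Qs_k\|/\|s_k\|$. We claim that

$$\|QF_{k+1}\|>c\,\varepsilon_k\qquad\text{for all large }k. \tag{16}$$

For the long scaling, $\gamma_{k+1}y_k-s_k=\gamma_{k+1}(A-\nu_kI)s_k$, where $\nu_k=s_k^TAs_k/\|s_k\|^2$. The Rayleigh quotient $\nu_k$ minimizes $\|(A-tI)s_k\|$ over $t$. Hence

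$$\|(A-\nu_kI)s_k\|\le\|(A-\nu I)Qs_k\|\le2L\|Qs_k\|,$$

and $|\Delta_k|\le C_1\varepsilon_k\|s_k\|$.

Monotonicity gives $\|Qy_k\|=\|Q(A+\sigma I)Qs_k\|\ge\sigma\|Qs_k\|$. Also, $y_k-\tilde y_k$ is a multiple of $F_{k+1}$ with coefficient $O(\|s_k\|)$. Therefore

$$\|\tilde y_k\|\ge\big(\sigma\varepsilon_k-C_2\|QF_{k+1}\|\big)\|s_k\|.$$

If $C_2\|QF_{k+1}\|\le\sigma\varepsilon_k/2$, then $\|w_k\|\le2C_1/\sigma$; this includes $\varepsilon_k=0$, when $w_k=0$. Since $\|w_k\|\to\infty$, claim (16) follows.

*Case (iii).* We use only that $s_k=-q_kf_k$ for all large $k$. Since $f_k-F_{k+1}\to0$ and $\theta_k\to0$, every cluster point $g$ of $\{F_k\}$ is a nonzero real eigenvector of $A$. The cluster set is connected, because $\{F_k\}$ is bounded and $F_{k+1}-F_k\to0$. It therefore lies in one eigenspace $E$, with eigenvalue $\nu$. Thus $QF_k\to0$ and $\varepsilon_k\to0$.

Let $\bar x$ be a cluster point of $\{x_k\}$, and put $u=\bar x-x^*$ and $g=Au$. Suppose $u^Tg=0$. Since $A+A^T$ is positive semidefinite, $A^Tu=-g$. Then

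$$0=\nu u^Tg=u^TAg=-\|g\|^2,$$

which is impossible. So $u^Tg>0$ at every cluster point, and $f_k^T(m_k-x^*)\ge c$ for large $k$. Now (13) gives $\sum q_k<\infty$, and hence $\sum\|s_k\|<\infty$.

Summing $QF_{j+1}-QF_j=QAQs_j$ yields

$$\|QF_{k+1}\|\le L\sum_{j>k}\varepsilon_j\|s_j\|.$$

Since $\varepsilon_k\to0$, infinitely many $k$ satisfy $\varepsilon_k=\sup_{j\ge k}\varepsilon_j$. For these indices, $\|QF_{k+1}\|\le L\varepsilon_k\sum_{j>k}\|s_j\|$. This contradicts (16).

*Case (iv).* Strong monotonicity gives $f_k^T(m_k-x^*)\ge c$ for large $k$. As above, $\sum\|s_k\|<\infty$, so $x_k\to\bar x$ with $g=F(\bar x)\ne0$. If $T_\Omega$ moves its argument only finitely often, the proof of (iii) applies. Assume that it does so infinitely often.

Let $e$ be the unit vector in the direction of $-(A+\sigma I)^{-1}g$. Then $g^Te<0$. Since $\theta_k\to0$, the only possible cluster points of $s_k/\|s_k\|$ are $\pm e$. The projection inequality gives $f_k^Ts_k\le0$. Hence $s_k/\|s_k\|\to e$, and summation gives $(\bar x-x_k)/\|\bar x-x_k\|\to e$.

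Some bounding line of $\Omega$ contains infinitely many iterates. By the preceding limit, any such line equals $\ell=\bar x+\mathbf Re$.

If $e$ is an eigenvector of $A$, then $F(\ell)\subseteq\mathbf Re$. For the corresponding eigenspace, $QF_{k+1}=0$ infinitely often, contrary to (16).

Otherwise $g$ is not parallel to $e$. Since $f_k\to g$, we have $s_k\ne-q_kf_k$ for all large $k$. All late iterates thus lie on $\ell$, say $x_k=\bar x-t_ke$ with $t_k$ strictly decreasing to zero. Then $y_k$ is parallel to $g$, while $F_{k+1}=g-t_{k+1}Ae$ and $\det(g,Ae)=-\sigma\det(g,e)\ne0$. So $\theta_k$ lies between two constant multiples of $t_{k+1}$. By (15), $\|d_k\|=o(t_k^{-1/2})$.

Finally, $x_{k+1}$ lies strictly between the points $x_k$ and $\bar x$ of $\Omega$. The projection inequality therefore gives $s_k=-q_k(f_k^Te)e$. By Lemma 2,

$$t_k>t_k-t_{k+1}\ge ch_k\ge c/\|d_k\|^2 .$$

This contradicts $\|d_k\|=o(t_k^{-1/2})$. □

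## 4. Lower Bounds and an Application

### 4.1. Affine Equations with Constraints

On an edge of $\Omega$, the direction of $y_k$ is fixed while the residual turns. The next proof shows that the iterates cannot pass a point where the two become parallel.

**Theorem 2.** *Let $n\ge2$. Suppose that $\psi(\omega)\ne\omega$ for some $\omega\in(0,1)$ and that*

$$\liminf_{\theta\to0}\varphi(\theta)/\sqrt\theta>0.$$

*There are an affine map $F$ with symmetric positive definite Jacobian and a zero in the interior of $\Omega=\mathbf R^n_+$, and a nonempty open set $U\subset\Omega$, with the following property. In every run of every $\varphi$-matching method started in $U$, the iterates tend to a point where $F\ne0$.*

**Proof.** Let $b\in\mathbf R^{n-1}$ have equal positive entries with $\|b\|^2=1-\omega^2$. Put

$$B=\begin{pmatrix}\omega&-b^T\\-b&\omega^{-1}I\end{pmatrix},\qquad v=Be_1=\begin{pmatrix}\omega\\-b\end{pmatrix}.$$

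Then $\|v\|=1$, and $B$ is positive definite because its Schur complement is $\omega^3$. For small $\eta>0$ and large $r$, set $\kappa=\sigma/\eta$ and

$$F(x)=\kappa\big[(B-\eta I)(x-re_1)-rv\big]. \tag{17}$$

In this proof, $c$, $C$ and the constants in $O(\cdot)$ depend only on $n,\omega,\psi,\varphi$. For small $\eta$, the map $F$ is strongly monotone with modulus at least $c\kappa$. Also $y_k=\kappa Bs_k$.

The zero of $F$ is $x^*=r(2e_1+\eta u)$, where $u=(B-\eta I)^{-1}e_1$. Here $u_1>0$, and the other entries of $u$ form the positive vector $u_1b/(\omega^{-1}-\eta)$. So $x^*$ is interior. For $0\le t\le1$,

$$F(r(1-t)e_1)=\kappa rG_t,\qquad G_t=-(1+t)v+\eta te_1,\qquad1\le\|G_t\|\le3. \tag{18}$$

Call an index $k\ge1$ *captured* if, for some $t\in(0,1]$, we have $x_k=r(1-t)e_1$ and $s_{k-1}$ is a positive multiple of $e_1+\xi$ with $\|\xi\|\le\eta^2t$.

*Capture persists.* Let $k$ be captured. The sine of the angle between $v$ and $G_t$ is $\eta t\|b\|/\|G_t\|$. The vector $y_{k-1}$ is a positive multiple of $v+B\xi$, which makes an angle $O(\eta^2t)$ with $v$. Hence, for small $\eta$,

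$$0<\theta_{k-1}\le C\eta t.$$

As $\eta\to0$, uniformly in $t$ and $\xi$,

$$\frac{\Delta_{k-1}}{\|s_{k-1}\|\|F_k\|}=\psi(\omega_{k-1})\frac{y_{k-1}^TF_k}{\|y_{k-1}\|\|F_k\|}-\frac{s_{k-1}^TF_k}{\|s_{k-1}\|\|F_k\|}\longrightarrow\omega-\psi(\omega)\ne0.$$

Together with (9) and the hypothesis on $\varphi$, this gives

$$\|d_k\|\ge\|w_{k-1}\|\ge\frac{cr}{\sqrt{\eta t}}.$$

We have $\gamma_k\le C/\kappa$ and $\|F_k\|\le3\kappa r$. By Lemma 3, any trial point $m=x_k+\alpha d_k$ with $F(m)^Td_k\le0$ satisfies

$$\alpha\le\frac{Cr^2}{\|d_k\|^2}\le C\eta t,\qquad\|m-x_k\|\le\frac{Cr^2}{\|d_k\|}\le Cr\sqrt{\eta t}.$$

At such a point, $F(m)/(\kappa r)=-(1+t)v+O(\sqrt\eta)$. For small $\eta$, it follows that the method does not stop and that $\|f_k\|\ge\kappa r/2$. It also follows that the first entry of $f_k$ is negative and all its other entries are positive.

Lemma 3 now gives $h_k\le C\eta tr\le tr/2$. By the signs of $f_k$, Step 4 produces $x_{k+1}=r(1-t')e_1$ with $t/2\le t'<t$. Thus $k+1$ is captured, with $\xi=0$.

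*Capture occurs on an open set.* Fix $\eta\le1/4$ small enough for the estimates above and below, and fix $r\ge1/(\tau\eta)$. For $0<\varepsilon\le\eta r$, let

$$U=\{(r(1-t),z):\ 1/2<t<1,\ z\in\mathbf R^{n-1},\ z>0,\ \|z\|<\varepsilon\}.$$

Let $x_0\in U$. Then $F_0/(\kappa r)=-(1+t)v+O(\eta)$, so the first search decreases every coordinate except the first. If $\varepsilon<\min_{i\ge2}x_i^*$, it cannot meet $x^*$.

By (12), $\delta_0\le\eta r$. Hence also $f_0/(\kappa r)=-(1+t)v+O(\eta)$. The unit vector $f_0/\|f_0\|$ therefore has first entry at most $-c$ and all other entries at least $c$. By (12) and (14), $h_0\ge h_*$ for some $h_*>0$ independent of $x_0$ and $\varepsilon$.

Take $\varepsilon\le c\eta^2h_*/4$. Then $x_1=r(1-t_1)e_1$ with $t_1\ge1/2-\eta\ge1/4$. Moreover, $s_0$ is a positive multiple of $e_1+\xi$ with $\|\xi\|\le\varepsilon/(ch_*)\le\eta^2t_1$. So the index $1$ is captured.

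All later iterates move monotonically along the segment from $0$ to $re_1$. On this segment, $\|F\|\ge\kappa r$ by (18). □

**Corollary 1.** *Let $n\ge2$ and $\varphi\equiv1$. A $\varphi$-matching method that converges on all solvable problems (1)–(2) exists if and only if the spectral scaling is the short one.*

**Proof.** Combine Theorem 1(ii), Theorem 2 and the continuity of $\psi$. □

### 4.2. Nonlinear Equations without Constraints

**Theorem 3.** *Let $n\ge2$, $\Omega=\mathbf R^n$ and $0<\varepsilon\le1/2$. Suppose that $\psi(\omega)\ne\omega$ for all $\omega\in(0,1)$ and that*

$$\limsup_{\theta\to0}\varphi(\theta)/\theta=\infty.$$

*Put $a=1/(\zeta(2+\sigma\zeta))$. For every deterministic $\varphi$-matching method, there are a point $x_0$ and a function $V\in C^2(\mathbf R^n)$ with*

$$\|\nabla^2V(x)-aI\|\le a\varepsilon\qquad\text{for all }x, \tag{19}$$

*such that the iterates for $F=\nabla V$ tend to a point where $F\ne0$.*

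**Proof.** Fix a smooth function $\chi$ that equals one on the ball of radius $1/2$ and has support in the open unit ball. For $0<r\le1$, the *bump* with center $z$, radius $r$ and vector $u$ is

$$u^T(x-z)\,\chi((x-z)/r).$$

Its gradient is $u$ on $B(z,r/2)$ and zero outside $B(z,r)$. Its Hessian has norm at most $C\|u\|/r$. Balls are open throughout.

Call a smooth $V$ *ready at stage $k\ge1$* if the run for $\nabla V$ reaches $x_k$ and the following hold:

(R1) $F_k\ne0$, and $y_{k-1}$ is a negative multiple of $F_k$ that is not parallel to $s_{k-1}$.

(R2) Some ball about $x_k$ contains no point evaluated before $x_k$, and $\nabla V(x)=F_k+a(x-x_k)$ on that ball.

*Stage 1.* Let $A=\operatorname{diag}(a_1,a_2,a,\dots,a)$, where $a_{1,2}=a(1\pm\varepsilon')$ and $\varepsilon'>0$ is small. Begin with $V(x)=x^TAx/2$. Put $z=e_1+e_2$ and $t_i=1-\zeta a_i>0$. Choose $x_0$ with $F_0=c_0(I-\zeta A)^{-1}z$, where $c_0>0$.

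The first trial point has residual $c_0z$. For small $c_0$ it satisfies (11), whose left side is a positive multiple of $c_0^2$ and whose right side is $O(c_0^3)$. Then

$$q_0=\frac{\zeta(1-\zeta a)}{t_1t_2},\qquad s_0=-q_0c_0z,\qquad y_0=-q_0c_0(A+\sigma I)z.$$

By the choice of $a$, we have $1-2\zeta a=\sigma\zeta^2a$. For $i=1,2$, the $i$th entry of $F_1$ is therefore

$$c_0\Big(\frac1{t_i}-q_0a_i\Big)=\frac{c_0}{t_1t_2}\big(1-2\zeta a+\zeta^2aa_i\big)=\frac{c_0\zeta^2a}{t_1t_2}(a_i+\sigma).$$

The other entries vanish. Since $a_1\ne a_2$, (R1) holds. Also $x_1\notin\{x_0,m_0\}$, because $F_0$ is not parallel to $z$.

To obtain (R2), add

$$\tfrac12(x-x_1)^T(aI-A)(x-x_1)\,\chi((x-x_1)/r),$$

with $r$ so small that $B(x_1,r)$ excludes $x_0$ and $m_0$. This preserves $F_1$ and changes the Hessian by at most $Ca\varepsilon'$, independently of $r$. For small $\varepsilon'$, (19) holds with $\varepsilon/2$ in place of $\varepsilon$.

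*From stage $k$ to stage $k+1$.* Suppose $V$ is ready at stage $k$ and satisfies (19) with some number smaller than $\varepsilon$. Let $B(x_k,r)$, $r\le1$, be as in (R2). By (R1), $y_{k-1}=-c'F_k$ with $c'>0$, and $\omega_{k-1}<1$. Hence

$$\Delta_{k-1}=-\frac{\|s_{k-1}\|\|y_{k-1}\|}{c'}\big(\psi(\omega_{k-1})-\omega_{k-1}\big)\ne0.$$

Add a bump with center $x_k$, radius $r$ and vector $tu$, where $u$ is a unit vector orthogonal to $F_k$. This leaves the run before $x_k$ unchanged and adds $tu$ to both $F_k$ and $y_{k-1}$.

The new $\theta_{k-1}$ is continuous in $t$, zero at $t=0$, and positive for $t>0$. By hypothesis, we can let $t\to0$ along a sequence on which $\varphi(\theta_{k-1})/\theta_{k-1}\to\infty$. The limits below are taken along this sequence, and $F_k$ now denotes the modified value.

The defect stays away from zero, so (9) gives $\|w_{k-1}\|\to\infty$. The modified map is strongly monotone with modulus $a/2$. Lemma 3 shows that the method does not stop at iteration $k$, and that

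$$\delta_k\to0,\qquad\frac{h_k}{\delta_k}\le\frac{\gamma_k\|F_k\|^2}{\|f_k\|\|d_k\|}\to0.$$

In particular, $m_k$ and $B(x_{k+1},h_k)$ eventually lie in $B(x_k,r/2)$. There the gradient is $F_k+a(x-x_k)$.

Put $N=f_k/\|f_k\|$, so that $s_k=-h_kN$. Since $f_k=F_k+a\alpha_kd_k$ and $w_{k-1}\ne0$, the vector $N$ is not parallel to $F_k$. Put $W=F_k+\sigma h_kN$, and split $N=N_\parallel+N_\perp$ into components parallel and orthogonal to $W$. Then $N_\perp\ne0$ and $N_\perp\to0$. The present gradient at $x_{k+1}$ is $W-(a+\sigma)h_kN$.

The ball $B(x_{k+1},h_k)$ contains no point evaluated before $x_{k+1}$:

- The point $x_k$ is at distance $h_k$ from its center.
- All trial points of iteration $k$ are at distance at least $\delta_k-h_k\ge h_k$.
- All older points lie outside $B(x_k,r)$.

Add a second bump with center $x_{k+1}$, radius $h_k$ and vector $(a+\sigma)h_kN_\perp$. Its Hessian is $O(\|N_\perp\|)$, which tends to zero. After this change,

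$$F_{k+1}=W-(a+\sigma)h_kN_\parallel,\qquad y_k=F_{k+1}-W=-(a+\sigma)h_kN_\parallel.$$

Eventually $N_\parallel$ and $F_{k+1}$ are positive multiples of $W$. As $N_\perp\ne0$, (R1) holds at stage $k+1$. Property (R2) holds on $B(x_{k+1},h_k/2)$.

*Passage to the limit.* Let $R$ be the value of $\|F_1\|$ at stage 1. At stage $k$, go far enough along the sequence to ensure three bounds:

- The two bumps change the Hessian by at most $2^{-k-1}a\varepsilon$ in total.
- $h_k\le2^{-k}$.
- The new $F_k$ and $F_{k+1}$ are within $2^{-k-1}R$ of the value of $F_k$ at the start of the stage.

The bumps have radius at most one, so their sum converges in $C^2$. The limit $V$ satisfies (19). Once the value at an evaluated point has been used to choose a direction or test a step, no later bump changes it. The deterministic method therefore follows the constructed run on $\nabla V$. The iterates form a Cauchy sequence, and $\|F_k\|\ge R/2$ for all $k\ge1$. □

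For the long scaling and $n\ge2$, Theorems 1(i) and 3 show that a deterministic $\varphi$-matching method convergent on all problems exists **if and only if $\varphi(\theta)=O(\theta)$**. Taking $\varphi(\theta)=\theta^\rho$ in Theorems 1–3 gives the table in Section 1.

### 4.3. Application to the STCG Parameter

Take the values $\sigma=0.1$, $\zeta=1$, $\lambda=0.9$ and $\tau=10^{-4}$ from [6], with the long scaling and the exact parameter (7). Consider

$$F(x)=\frac1{10}\begin{pmatrix}x_1-x_2-3\\2x_2-x_1+2\end{pmatrix},\qquad\Omega=\mathbf R^2_+,$$

where subscripts denote coordinates. The solution is $(4,1)$. Start at $(2/3,0)$.

Every trial residual in the first search equals $(-7/3+11\alpha/30,\ 4/3-\alpha/2)/10$ and has signs $(-,+)$. Also $\delta_0\le\|F_0\|<0.27$. The first iterate is thus $(1-t_1,0)$ with $1/16<t_1<1/3$.

Suppose the current iterate is $(1-t,0)$, where $0<t\le1/3$, and the last step was a positive multiple of $e_1$. Put $u=1+t$ and $G=10F_k=(-1-u,\ u)$. Then $\gamma_k=5$, and $y_{k-1}$ is parallel to $(2,-1)$. Equations (4) and (5) have the unique solution

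$$d_k=-\frac{D}{2t},\qquad D=(1,\ 2u^2).$$

So every $p_k$ for which (6) and (7) are defined gives this direction. The choice $p_k=F_{k+1}$ is always defined along the run, since its denominator is $\det(y_k,F_{k+1})\det(s_k,F_{k+1})\ne0$.

Write $m_k=x_k-\xi D$. Then

$$10f_k=G-\xi\,(1-2u^2,\ 4u^2-1),\qquad10f_k^TD=t\|G\|^2-\xi K,$$

where $K=8u^4-4u^2+1\ge5u^4$ and $\|G\|^2\le5u^2$. Any trial with $F(m)^Td_k\le0$ therefore has $\xi\le t/u^2$. Hence the first entry of $10f_k$ is below $-(2-t)$, and its second entry exceeds $1-3t\ge0$. Consequently the next iterate is $(1-t',0)$, where

$$0<t-t'\le h_k=\frac{\xi(t\|G\|^2-\xi K)}{\|10f_k\|}\le\frac{t^2\|G\|^4}{4K(2-t)}\le\frac34t^2.$$

Thus $t'>0$ and $1/t'\le1/t+1$, so $t_k>1/(k+15)$. If $t_k$ had a positive limit, the directions would be bounded, contrary to Lemma 2. The iterates therefore converge to $(1,0)$, where $\|F\|=\sqrt5/10$.

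This example has two further consequences. First, $\theta_{k-1}=t_k/(\sqrt5\|G\|)>1/(7(k+15))$. A safeguard that restarts when $\theta_k\le10^{-8}$ would remain inactive for more than $10^7$ iterations.

Second, multiplying $p_k$ by $y_k^Ts_k/D_k$ turns the STCG direction into the exact direction (6)–(7). The convergence theorem of [6] therefore does not extend to unrestricted vectors $p_k$.

## 5. Conclusions

Under the long scaling, the loss of the Newton match in STCG is unavoidable. A deterministic method of the class studied here that converges on all solvable Lipschitz monotone problems can guarantee only a fraction $O(\theta)$ of the secant correction, and this order is attained. The full correction is safe for unconstrained affine equations. It can fail once a linear constraint or an arbitrarily small nonlinearity is added. Among continuous spectral scalings, the short one alone permits it on all problems.

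For strongly monotone affine equations on polyhedra, we have determined the threshold only in the plane. In dimension three and higher, the range $1/2<\rho<1$ remains open.

## References

1. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Kluwer: Dordrecht, The Netherlands, 1999; pp. 355–369.
2. Zhang, L.; Zhou, W. Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **2006**, *196*, 478–484.
3. Li, Q.; Li, D.H. A class of derivative-free methods for large-scale nonlinear monotone equations. *IMA J. Numer. Anal.* **2011**, *31*, 1625–1635.
4. Gonçalves, M.L.N.; Menezes, T.C. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, *Optimization Online*, 2021.
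5. Hamiss, K.; Alshahrani, M.; Syed, M.N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. *arXiv* **2026**, arXiv:2605.15570.
6. Sabi'u, J.; Aremu, K.O.; Althobaiti, A.; Shah, A. Scaled three-term conjugate gradient methods for solving monotone equations with application. *Symmetry* **2022**, *14*, 936.
7. Narushima, Y.; Yabe, H.; Ford, J.A. A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. *SIAM J. Optim.* **2011**, *21*, 212–230.
8. Birgin, E.G.; Martínez, J.M. A spectral conjugate gradient method for unconstrained optimization. *Appl. Math. Optim.* **2001**, *43*, 117–128.
9. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, *8*, 141–148.
10. Andrei, N. Another conjugate gradient algorithm with guaranteed descent and conjugacy conditions for large-scale unconstrained optimization. *J. Optim. Theory Appl.* **2013**, *159*, 159–182.
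11. Sabi'u, J.; Shah, A. An efficient three-term conjugate gradient-type algorithm for monotone nonlinear equations. *RAIRO Oper. Res.* **2021**, *55*, S1113–S1127.
12. Powell, M.J.D. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*; Lecture Notes in Mathematics 1066; Springer: Berlin, Germany, 1984; pp. 122–141.
13. Liu, B.; Wang, Z.; Wen, Z.; Yuan, Y.; Zhang, L. On the nonconvergence of the DFP method. *arXiv* **2026**, arXiv:2608.21708.
14. Perry, A. A modified conjugate gradient algorithm. *Oper. Res.* **1978**, *26*, 1073–1078.
15. Zhang, L.; Zhou, W.; Li, D.H. Some descent three-term conjugate gradient methods and their global convergence. *Optim. Methods Softw.* **2007**, *22*, 697–711.
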